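# Multiplier Bootstrap-based Exploration without Pseudo-Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The plain bootstrap is known to explore too little in bandit problems, and the standard remedy is to add artificial rewards. We show that Gaussian multiplier weights, which can be negative, make this unnecessary. We analyze the rule that pulls the arm with the largest randomly weighted average of its own rewards, assuming finite variances and no known range or scale. Under a mild condition on near-ties, its regret is logarithmic when the weight variance is above an explicit threshold. Below the threshold the regret is polynomial, and we determine the exponent. Above it, for rewards with a bounded density, one initial pull per arm can give linear regret, two give logarithmic regret, and three give an explicit leading constant that further pulls do not change.

## 1 Introduction

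A bandit algorithm must decide how far to trust a mean estimated from few rewards. The bootstrap offers an answer that needs no model: reweight each arm's rewards at random, and pull the arm with the largest weighted average. This rule involves no prior, no reward range and no unit of measurement.

However, the rule is known to fail. Wan, Wei, Kveton and Song (2023) show that the naive multiplier bootstrap can have linear regret. Their algorithm, Multiplier Bootstrap-based Exploration (`MBE`), repairs it by adding the pseudo-rewards 0 and 1 after every pull. The repair gives logarithmic regret for sub-Gaussian rewards, but it requires the range of the means and the scale of the noise.

Two details of that paper deserve a second look. Its theorem and experiments use $\mathcal N(1,\sigma^2)$ weights, which are sometimes negative. Also, its counterexample traps the best arm with a *single* reward, where the weight cancels from the average. This suggests the following question:

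*Once an arm has shown two different rewards, do Gaussian multipliers explore enough by themselves?*

They do, provided $\sigma$ is above a threshold that we identify. Signed weights can nearly sum to zero, so their weighted average can land far outside the range of the data.

**Contribution.** There are three results.

First, we prove problem-dependent and problem-independent regret bounds for `MBE` with its pseudo-rewards removed (Theorem 5.1). To our knowledge, this is the first logarithmic bound for a bootstrap of an arm's own rewards with no artificial data, bonus or growing forced exploration (see Table 1).

Second, we find the exact growth of the regret on both sides of the threshold (Theorem 5.2). For example, take $\mathcal N(1,1)$ weights and three initial pulls, and let the best arm have a bounded symmetric density. Then
$$\operatorname{Reg}_T=(2+o(1))\sum_{k\ge2}\Big(\frac{v_k}{\Delta_k}+\Delta_k\Big)\log T,$$
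where $v_k$ and $\Delta_k$ are the variance and gap of arm $k$.

Third, we bound the threshold by the ratio of the best arm's standard deviation to its mean absolute deviation (Proposition 5.3). This gives scale-free logarithmic regret without symmetry or any moment above the second. No algorithm can avoid the resulting quadratic dependence on the ratio (Corollary 5.4).

**Table 1.** Bootstrap-based algorithms with logarithmic regret.

| | Artificial data | Reward assumption | Scale-free |
|---|---|---|---|
| This paper | none | finite variance; conditions on the best arm's shape | yes |
| `MBE` (Wan et al., 2023) | 0 and 1 at each pull | sub-Gaussian | no |
| `GIRO` (Kveton et al., 2019) | 0 and 1 at each pull | Bernoulli | no |
| `ReBoot` (Wang et al., 2020) | pseudo-residuals | Gaussian | no |
| `NPTS` (Riou and Honda, 2020) | upper end of the range | bounded | no |

## 2 Related Work

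Eckles and Kaptein (2014) proposed randomly weighted fits as a substitute for posterior sampling. Osband and Van Roy (2015), Kveton et al. (2019) and Wan et al. (2023) give examples in which a bootstrap without artificial data fails. Vaswani et al. (2018) obtain $O(T^{2/3})$ regret by forced exploration. Besides the methods in Table 1, Dirichlet sampling adds a data-dependent bonus (Baudry et al., 2021) or uses a known moment bound (Baudry et al., 2023).

Two other approaches avoid artificial rewards by combining data across arms. `CORe` (Wang et al., 2021) uses the rewards of all arms as noise and has a gap-free bound in Gaussian linear bandits. Subsampling duels are optimal in one-parameter exponential families (Baudry et al., 2020).

Scale-free logarithmic regret is known for Gaussian rewards (Honda and Takemura, 2014), bounded kurtosis (Lattimore, 2017) and light-tailed symmetric rewards (Khorasani and Weyer, 2023). Tamás et al. (2024) allow symmetric heavy tails at the cost of an extra logarithm. Some restriction on the laws is necessary (Ashutosh et al., 2021; Hadiji and Stoltz, 2023). Our ratio condition is weaker than bounded kurtosis and concerns only the best arm. When a kurtosis bound is available, Lattimore's guarantee can be better.

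Our analysis uses several earlier ideas. The regret decomposition is that of Agrawal and Goyal (2017) and Kveton et al. (2019). Honda and Takemura (2014) identified the danger of a small early sample variance. Fan and Glynn (2021, 2022) relate regret tails to ratios of divergences and prove laws of large numbers for regret. Guo et al. (2026, Theorem 12) prove a logarithmic-versus-polynomial dichotomy for two-armed Gaussian Thompson sampling with a misspecified variance. Our treatment of self-normalized sums draws on Efron (1969), Shao (1997) and de la Peña et al. (2004).

## 3 Preliminary

**Setup.** There are $K\ge2$ independent arms. The rewards $X_{k,1},X_{k,2},\dots$ of arm $k$ are i.i.d. with law $\nu_k$, mean $\mu_k$ and variance $v_k\in(0,\infty)$. We assume $\mu_1>\mu_2\ge\dots\ge\mu_K$ and set $\Delta_k=\mu_1-\mu_k$. If arm $k$ is pulled $N_k(T)$ times in $T$ rounds, then
$$\operatorname{Reg}_T=\sum_{k\ge2}\Delta_k\,\mathbb EN_k(T).$$
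Let $p_k<1$ be the mass of the largest atom of $\nu_k$, and let $\rho_k=\sqrt{v_k}/\mathbb E|X_{k,1}-\mu_k|$.

**Multiplier bootstrap.** Given $n$ rewards and fresh i.i.d. weights $\omega_i\sim\mathcal N(1,\sigma^2)$, the index of arm $k$ is
$$Y_{k,n}=\frac{\sum_{i\le n}\omega_iX_{k,i}}{\sum_{i\le n}\omega_i}.\tag{1}$$
This is the index in Algorithm 3 of Wan et al. (2023) with pseudo-reward weight $\lambda=0$. As there, the ratio is used whatever the sign of its denominator.

**Notation.** We drop $k$ when the arm is clear. Let $\bar X_n$ be the sample mean and $s_n^2=n^{-1}\sum_{i\le n}(X_i-\bar X_n)^2$. For a level $\tau$, put $U_i=\tau-X_i$ and
$$z_n=\frac{\tau-\bar X_n}{s_n},\qquad Z_n=\frac{\sum_{i\le n}U_i}{(\sum_{i\le n}U_i^2)^{1/2}}=\frac{\sqrt n\,(\tau-\bar X_n)}{\sqrt{s_n^2+(\tau-\bar X_n)^2}},$$
with $0/0=0$. Note that $|Z_n|\le\sqrt n$ and that $Z_n=Z_n(\tau)$ is nondecreasing in $\tau$.

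## 4 Exploration by Signed Multipliers

### 4.1 Two causes of failure

**Example 1.** Let $\nu_1$ be uniform on $[0,1]$ and $\nu_2$ uniform on $[0.3,0.5]$.

Suppose the weights are positive, so that each index lies in the convex hull of the arm's rewards. After any fixed number $n_0$ of initial pulls, all rewards of arm 1 are below $0.3$ with probability $0.3^{n_0}$. Arm 1 is then never pulled again.

Suppose instead that the weights are Gaussian, but (1) is used after a single pull. The index then equals the observed reward, which for arm 1 is below $1/4$ with probability $1/4$. The proof of Lemma B.3, with $n=1$ and $\tau=1/4$, again gives linear regret.

### 4.2 Main algorithm

Fix $n_0\ge2$. Call an arm *ready* if it has at least $n_0$ rewards and they are not all equal.

> **Algorithm 1.** Input: $\sigma>0$ and $n_0\ge2$. In each round:
> 1. Give the index $+\infty$ to every arm that is not ready.
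> 2. Draw the index (1) independently for every ready arm.
> 3. Pull an arm with the largest index.

For atomless rewards, step 1 amounts to $n_0$ initial pulls per arm. The decisions do not change if all rewards undergo the same increasing affine map. We write
$$Q_{k,n}(\tau)=\mathbb P(Y_{k,n}>\tau\mid X_{k,1},\dots,X_{k,n}),$$
which equals 1 if the arm is not ready.

### 4.3 Computationally efficient implementation

**Lemma 4.1.** *Given the rewards of a ready arm, its index has the law of*
$$\bar X_n+s_n\frac{G_2}{\sqrt n/\sigma+G_1},$$
*where $G_1,G_2$ are independent standard Gaussians. If $\tau>\bar X_n$ and $h=Z_n/\sigma$, then*
$$\frac{e^{-h^2/2}}{4(1+z_n)(1+h)}\le Q_n(\tau)\le\min\Big\{\frac12e^{-h^2/2},\ \frac1{\pi z_n}\Big\}.\tag{2}$$
*If $\tau<\bar X_n$, the same bounds hold for $1-Q_n(\tau)$ with $|z_n|$ and $|h|$.*

Algorithm 1 can therefore be run exactly in $O(K)$ time per round. The lower bound also explains why it explores. As $\tau$ moves away from the data, $h$ stays below $\sqrt n/\sigma$, so $Q_n(\tau)$ decays only like $1/z_n$.

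## 5 Regret Analysis

Two properties of the best arm govern the regret. The first is a critical weight scale. For $\tau\le\mu_1$, define
$$\sigma_*(\tau)^2=\sup_q\frac{J(q,\tau)}{2\,\mathrm{KL}(q\|\nu_1)},\qquad J(q,\tau)=\frac{(\tau-m_q)^2}{v_q+(\tau-m_q)^2},\tag{3}$$
where $q$ ranges over laws with mean $m_q<\tau$ and variance $v_q<\infty$. The function $\sigma_*$ is nondecreasing, and we set $\sigma_\dagger=\lim_{\tau\downarrow\mu_2}\sigma_*(\tau)$. Informally, $n$ rewards resemble $q$ with probability $e^{-n\mathrm{KL}}$, and the arm then waits $e^{nJ/2\sigma^2}$ rounds for an index above $\tau$.

The second property measures near-ties among the initial rewards. With $D=\max_{i\le n_0}|X_{1,i}-X_{1,1}|$, let
$$\Gamma_T=\mathbb E\Big[\min\Big\{T,\frac{(\mu_1-X_{1,1})_+}{D}\Big\};\ D>0\Big].$$
It is small in the usual cases:

- If the support points of $\nu_1$ are at least $\delta$ apart, then $\Gamma_T\le\sqrt{v_1}/\delta$. This covers Bernoulli rewards.
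- Suppose $\nu_1$ has a bounded density $f$, and let $b=\sqrt{v_1}\|f\|_\infty$. Conditioning on $X_{1,1}$ gives $\mathbb P((\mu_1-X_{1,1})_+>yD)\le(2b/y)^{\min\{n_0-1,2\}}$. Hence $\Gamma_T\le1+2b\log T$ if $n_0=2$, and $\Gamma_T\le4b$ if $n_0\ge3$.

**Theorem 5.1.** *Let $\sigma>\sigma_*(\mu_1)$ and $T\ge2$, and put $r_k=\log T+\Gamma_T+(1-p_k)^{-1}$. Algorithm 1 satisfies the problem-dependent bound*
$$\operatorname{Reg}_T\le C\sum_{k\ge2}\Big\{\frac{v_k\log T+v_1}{\Delta_k}+\Delta_kr_k\Big\}$$
*and the problem-independent bound*
$$\operatorname{Reg}_T\le C\sqrt{T\sum_{k\ge2}(v_k\log T+v_1)}+C\sum_{k\ge2}\Delta_kr_k.$$
*The constant $C$ depends only on $\sigma$, $n_0$ and the law of $(X_{1,1}-\mu_1)/\sqrt{v_1}$. For a bounded density, it depends on that law only through $b$ and $\sigma_*(\mu_1)$.*

The next theorem gives the exact growth. Let
$$c_\sigma=2\sigma^2\sum_{k\ge2}\Big(\frac{v_k}{\Delta_k}+\Delta_k\Big).$$

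**Theorem 5.2.** *Algorithm 1 has the following properties.*

*(a) For every $\sigma>0$ and $k\ge2$, almost surely $N_k(T)/\log T\to2\sigma^2(1+v_k/\Delta_k^2)$.*

*(b) If $\sigma>\sigma_\dagger$, then*
$$(c_\sigma-o(1))\log T\le\operatorname{Reg}_T\le(c_\sigma+o(1))\log T+O(\Gamma_T).$$

*(c) If $n_0=2$, $\nu_1$ is atomless and $\mathbb P(X_{1,1}<\mu_2)>0$, then $\liminf\operatorname{Reg}_T/\log T>c_\sigma$.*

*(d) If $\sigma<\sigma_\dagger$, $\nu_1(\{\mu_2\})=0$ and $\Gamma_T\le T^{o(1)}$, then*
$$\operatorname{Reg}_T=T^{1-\sigma^2/\sigma_\dagger^2+o(1)}.$$

The threshold is finite for every law and has a simple bound.

**Proposition 5.3.** *We always have $1\le\sigma_*(\mu_1)\le\sqrt2\rho_1+1/\sqrt2$, and the coefficient $\sqrt2$ cannot be reduced. If $\nu_1$ is symmetric about $\mu_1$, then $\sigma_*(\mu_1)=1$ and $\sigma_*(\tau)<1$ for all $\tau<\mu_1$.*

**Corollary 5.4.** *Let $n_0=3$, and let $\nu_1$ have a bounded density.*

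*(a) If $\nu_1$ is symmetric and $\sigma=1$, then $\operatorname{Reg}_T\sim2\sum_{k\ge2}(v_k/\Delta_k+\Delta_k)\log T$.*

*(b) If $\rho\ge\max\{2,\rho_1\}$ and $\sigma=2\rho$, then $\operatorname{Reg}_T\sim8\rho^2\sum_{k\ge2}(v_k/\Delta_k+\Delta_k)\log T$. Conversely, take any algorithm with regret at most $T^{o(1)}$ whenever all arms have bounded densities and $\rho_k\le\rho$. On each such instance with $\rho_k\le\rho/2$ for $k\ge2$, it has*
$$\liminf_{T\to\infty}\frac{\operatorname{Reg}_T}{\log T}\ge\frac{\rho^2}4\sum_{k\ge2}\Big(\frac{v_k}{\rho_k^2\Delta_k}+\Delta_k\Big).$$

*(c) If an arm with $n$ rewards uses the scale $\sigma_n$, where $0<\sigma_n\uparrow\infty$ arbitrarily slowly, then $\operatorname{Reg}_T=O(\sigma_T^2\log T)$ with no further condition on $\nu_1$.*

For Gaussian arms with unknown variances, the optimal constant per arm is $2\Delta_k/\log(1+\Delta_k^2/v_k)\ge2v_k/\Delta_k$ (Burnetas and Katehakis, 1996; Honda and Takemura, 2014). Part (a) exceeds it by at most $2\Delta_k$, without using the Gaussian model.

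**Technical challenges.** Pseudo-rewards bound the bootstrap variance from below. Without them, the waiting time $1/Q_{1,n}$ is large when either $Z_n$ or $z_n$ is large. With only two moments, the probabilities of underestimating $\mu_1$ are barely summable, which rules out a direct use of Hölder's inequality. We use the fact that $j$ outliers can raise $Z_n$ only to $\sqrt j$. A very large $z_n$ forces all rewards into one short interval, whose mass is again controlled by $\sigma_*$.

**Tuning parameters.** The threshold in Theorem 5.1 cannot be lowered. Each ratio in (3) is continuous in $\tau$, so $\sigma<\sigma_*(\mu_1)$ implies $\sigma<\sigma_*(\mu_2)$ when $\Delta_2$ is small. Step 5 of Appendix A then gives a polynomial lower bound. In particular, $\sigma<1$ fails at small gaps for every $\nu_1$. For bounded densities, Theorem 5.2 shows that a third initial pull can lower the leading constant and a fourth cannot.

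## 6 Conclusion

In the setting studied here, signed weights and a second distinct reward can replace pseudo-rewards. The resulting rule needs no range or scale, and it tolerates rewards with only two moments.

The results are theoretical and concern Gaussian weights in multi-armed bandits. They exclude deterministic arms, which never become ready. We have not determined the exact rate at $\sigma=\sigma_\dagger$ or the size of the excess in Theorem 5.2(c). Other signed weight laws and structured models are natural next cases.

## Appendix A. Main Proof

This appendix proves Theorems 5.1 and 5.2 and Corollary 5.4. Appendix B bounds the regret components, and Appendix C contains the supporting results.

**Step 0: Decomposition of the regret.**

**Lemma A.1.** *Let $a(\tau)=\sum_{n<T}\mathbb E\min\{T,\,1/Q_{1,n}(\tau)-1\}$. For every real $\tau$, every $k\ge2$ and every integer $N\ge0$,*
$$\mathbb E(N_k(T)-N)_+\le a(\tau)+1+\sum_{N\le n<T}\mathbb P\big(Q_{k,n}(\tau)>1/T\big).$$

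*Proof.* Condition on all reward sequences. The quantity $(N_k(T)-N)_+$ counts the pulls of arm $k$ made when it has $n\ge N$ rewards.

If such a pull has index at most $\tau$, then all indices in that round are at most $\tau$. Consider the rounds in which arm 1 has $n$ rewards and all other indices are at most $\tau$. In each of them, arm 1 exceeds $\tau$ with probability $Q_{1,n}(\tau)$, and it is then pulled. The number of failures is at most $T$ and is dominated by a geometric variable of mean $1/Q_{1,n}(\tau)-1$. These pulls contribute at most $a(\tau)$.

Pulls with index above $\tau$ and $Q_{k,n}(\tau)\le1/T$ number at most 1 in expectation. Every remaining value of $n$ accounts for at most one pull. ∎

**Step 1: The suboptimal arms.** For an arm of mean $\mu$ and a level with $|\tau-\mu|=\epsilon>0$, define
$$E_n(x)=\{|\bar X_n-\mu|>\epsilon/2\}\cup\{Z_n^2<x\}.$$
Let $\tau=\mu_k+\epsilon$. By (2), $Q_{k,n}(\tau)>1/T$ only if arm $k$ is not ready or $E_n(2\sigma^2\log T)$ occurs. Its first $n$ rewards are all equal with probability at most $p_k^{n-1}$. Hence
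$$\mathbb E(N_k(T)-N)_+\le a(\tau)+1+n_0+\frac1{1-p_k}+\sum_{n\ge\max\{N,1\}}\mathbb P\big(E_n(2\sigma^2\log T)\big).\tag{4}$$

**Step 2: Proof of Theorem 5.1.** Use (4) with $N=0$ and $\tau=\mu_k+\Delta_k/2$. Bound the sum by Lemma B.1. Bound $a(\tau)$ by Lemma B.2 with $\tau'=\mu_1$, $\alpha=1$ and $\beta=(\sigma_*(\mu_1)+\sigma)/2$. This gives
$$\mathbb EN_k(T)\le C\big\{(v_k\log T+v_1)/\Delta_k^2+r_k\big\},$$
which is the first bound. Arms with $\Delta_k\le\delta$ cost at most $\delta T$ in total. Applying the display to the other arms and optimizing $\delta$ gives the second bound. The stated dependence of $C$ comes from Lemma C.2.

**Step 3: Proof of Theorem 5.2(a).** Condition on reward sequences whose sample means and variances converge to the true values. By (2), for $\tau\ne\mu_k$, the index $Y_{k,n}$ falls on the side of $\tau$ opposite to $\mu_k$ with probability
$$e^{-nI_k(\tau)+o(n)},\qquad I_k(\tau)=\frac{(\tau-\mu_k)^2}{2\sigma^2\{v_k+(\tau-\mu_k)^2\}}.\tag{5}$$

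Let $\mathbb P_t$ denote probability given the rewards and the rounds before $t$. We use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Theorem 12.15). It states that, for adapted events $F_t$, the sums $\sum_{t\le T}\mathbb I(F_t)$ and $\sum_{t\le T}\mathbb P_t(F_t)$ almost surely either both stay bounded or both diverge with ratio tending to 1.

All arms are ready after finitely many rounds. By (5), the index laws of ready arms form a tight family. So there is a $y$ such that, in every later round, all indices are at most $y$ with probability at least $1/2$. An arm $k$ with $n$ rewards is then pulled with probability at least $Q_{k,n}(y)/2>0$ per round. Thus every arm is pulled infinitely often.

By (5), the probability of pulling arm 1 now tends to 1, so $N_1(t)\sim t$. Fix $0<\epsilon<\min\{1,\Delta_2\}$. By (5) again, the index of arm 1 is at most $\mu_1-\epsilon$ in only finitely many rounds.

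For large $t$, if $N_k(t-1)\ge(1+\epsilon)\log t/I_k(\mu_1-\epsilon)$, then arm $k$ exceeds $\mu_1-\epsilon$ with probability at most $t^{-1-\epsilon/2}$. So it is pulled in only finitely many such rounds, and
$$\limsup N_k(T)/\log T\le(1+\epsilon)/I_k(\mu_1-\epsilon).$$

Conversely, suppose that $N_k(T)\le(1-\epsilon)\log T/I_k(\mu_1+\epsilon)$ for arbitrarily large $T$. For such $T$, in each round $t\in(T/2,T]$, arm $k$ is pulled with probability at least
$$\tfrac12Q_{k,N_k(t-1)}(\mu_1+\epsilon)\ge T^{-1+\epsilon/2}.$$
These probabilities sum to at least $T^{\epsilon/2}/2$, which contradicts Lévy's lemma. Letting $\epsilon\downarrow0$ proves (a).

**Step 4: Part (b) and the upper bound in (d).** The lower bound in (b) follows from (a) and Fatou's lemma.

For the upper bound, choose $\tau\in(\mu_2,\mu_1)$ with $\sigma_*(\tau)<\sigma$. Lemma B.2 with $\tau'=\tau$ and $\alpha=1$ gives $a(\tau)\le C(1+\Gamma_T)$. Take $N=\lfloor2M\sigma^2\log T\rfloor+1$. By (4) and Lemma B.1,
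$$\mathbb E(N_k(T)-N)_+\le C\Gamma_T+(\eta_M+o(1))\log T,$$
where $C$ does not depend on $M$ and $\eta_M\to0$ as $M\to\infty$. For large $M$, part (a) and bounded convergence give
$$\mathbb E\min\{N_k(T),N\}/\log T\to2\sigma^2(1+v_k/\Delta_k^2).$$
Adding the two estimates and letting $M\to\infty$ proves (b).

In case (d), any $0<\alpha<\sigma^2/\sigma_\dagger^2$ is allowed in Lemma B.2 once $\tau=\tau'>\mu_2$ is close enough to $\mu_2$. Then (4) gives $\operatorname{Reg}_T\le T^{1-\alpha+o(1)}$.

**Step 5: Part (c) and the lower bound in (d).** For $\tau<\mu_2$ and $t\ge2$, Lemma B.3 and $(1-1/t)^t\ge1/4$ give
$$\mathbb P(N_1(t)\le n)\ge\tfrac14c(\tau)\,\mathbb P\big(Q_{1,n}(\tau)\le1/t\big).\tag{6}$$

For (c), choose a bounded interval $I$ with $\nu_1(I)>0$ and a level with $\sup I<\tau<\mu_2$. Split $I$ into at most $Ct$ intervals of length at most $(\tau-\sup I)/t$. By Cauchy–Schwarz, the first two rewards of arm 1 fall in the same one with probability at least $\nu_1(I)^2/(Ct)$. They are almost surely distinct, and on this event $z_2\ge2t$. Hence $Q_{1,2}(\tau)\le1/t$ by (2).

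By (6), the expected regret before the third pull of arm 1 is at least
$$\Delta_2\Big(\sum_{t\le T}\mathbb P(N_1(t)\le2)-2\Big)\ge c'\log T-O(1)$$
for some $c'>0$. That pull occurs at an almost surely finite time. So, by (a) and Fatou's lemma, the expected regret after it is at least $(c_\sigma-o(1))\log T$. This proves (c).

For (d), suppose only that $\sigma<\sigma_*(\mu_2)$, and fix $0<\beta<\sigma_*(\mu_2)$. By (3) and continuity of $J$, there are $q$ and $\tau\in(m_q,\mu_2)$ with $J:=J(q,\tau)>2\beta^2\mathrm{KL}(q\|\nu_1)$. Mixing $q$ with a little of $\nu_1$ preserves this inequality, so we may assume $v_q>0$.

Fix $\eta>0$ and let $n=\lceil2(1+\eta)\sigma^2\log T/J\rceil$. For rewards drawn from $q$, we have $Z_n/\sqrt n\to\sqrt J$. By (2), the event $F=\{Q_{1,n}(\tau)\le1/T\}$ therefore has $q^n(F)\to1$. The data-processing inequality gives
$$n\,\mathrm{KL}(q\|\nu_1)\ge q^n(F)\log\big(1/\nu_1^n(F)\big)-\log2,$$
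so $\nu_1^n(F)\ge T^{-(1+\eta)\sigma^2/\beta^2-o(1)}$.

Now use (6) and $\operatorname{Reg}_T\ge\Delta_2(T-n)\mathbb P(N_1(T)\le n)$. Letting $\eta\downarrow0$ and $\beta\uparrow\sigma_*(\mu_2)$ yields
$$\operatorname{Reg}_T\ge T^{1-\sigma^2/\sigma_*(\mu_2)^2-o(1)}.$$
If $\nu_1(\{\mu_2\})=0$, then $\sigma_*(\mu_2)=\sigma_\dagger$ by Lemma C.1. This completes the proof of Theorem 5.2. ∎

**Step 6: Proof of Corollary 5.4.** Here $\Gamma_T$ is bounded. Part (a) and the first claim of (b) follow from Theorem 5.2(b) and Proposition 5.3.

For the converse in (b), we use the lower bound of Burnetas and Katehakis (1996). If an algorithm has regret at most $T^{o(1)}$ on a class of laws, then $\liminf\mathbb EN_k(T)/\log T\ge1/\mathrm{KL}(\nu_k\|\nu')$ for every $\nu'$ in the class with mean above $\mu_1$.

Fix $\delta>\Delta_k$, and set
$$M=\max\{\sqrt{v_k}/\rho_k,\ \delta\},\qquad p=\frac{4\delta^2}{3\rho^2M^2}\le\frac13.$$
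Let $\nu'$ be the law of $X_{k,1}+B\delta/p$, with an independent $B\sim\mathrm{Bernoulli}(p)$. It has a bounded density, mean $\mu_k+\delta$, and variance at most $v_k+\delta^2/p\le\rho^2M^2$. By Jensen's inequality, its mean absolute deviation is at least that of each summand, and hence at least $M$. So $\nu'$ is in the class. Moreover,
$$\mathrm{KL}(\nu_k\|\nu')\le-\log(1-p)\le\tfrac32p=2\delta^2/(\rho^2M^2).$$
Letting $\delta\downarrow\Delta_k$ and using $\max\{x,y\}\ge(x+y)/2$ gives the claim.

For (c), fix $\sigma>\sigma_*(\mu_1)$. We have $\sigma_n\ge\sigma$ for all but finitely many $n$, and $|Z_n|\le\sqrt n$. So the bound on $1/Q_n$ from (2) with scale $\sigma_n$ is at most a constant times the bound with scale $\sigma$. Cases 2 and 3 of Lemma B.2 therefore contribute $O(1)$. In Case 1 and in Step 1, only $n<T$ matters, so we may replace $\sigma$ by $\sigma_T$. These terms contribute $O(\sigma_T^2\log T)$. ∎

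## Appendix B. Lemmas on Bounding Regret Components

We use two standard forms of the Bennett and Chernoff inequalities. Let $\eta_i\le M$ be independent, with $M,x>0$. Then
$$\mathbb P\Big(\sum\eta_i\ge x\Big)\le\Big(\frac{eV}{xM}\Big)^{x/M}\quad\text{if }\mathbb E\eta_i\le0\text{ and }\sum\mathbb E\eta_i^2\le V,\tag{7}$$
$$\mathbb P\Big(\sum\eta_i\ge x\Big)\le\Big(\frac{em}{x}\Big)^{x/M}\quad\text{if }\eta_i\ge0\text{ and }\sum\mathbb E\eta_i\le m.\tag{8}$$
If $\xi$ is centered, then (7) applies to the truncation $\xi\,\mathbb I(\xi\le M)$. The first lemma is a complete-convergence estimate in the style of Hsu and Robbins (1947).

**Lemma B.1.** *For an arm of variance $v$ and any $x>0$,*
$$\sum_{n\ge1}\mathbb P(E_n(x))\le C(1+x)(1+v/\epsilon^2),$$
*with $C$ absolute. Moreover, $\limsup_{x\to\infty}x^{-1}\sum_{n>Mx}\mathbb P(E_n(x))\to0$ as $M\to\infty$.*

*Proof.* Put $\xi_i=\mu-X_i$, $W_n=\sum_{i\le n}\xi_i^2\ge ns_n^2$ and $y=\epsilon^2/(8x)$. If $|\bar X_n-\mu|\le\epsilon/2$, then $Z_n^2\ge\min\{n/2,\ n^2\epsilon^2/(8W_n)\}$. So $E_n(x)$ implies that $n<2x$, or $|\bar X_n-\mu|>\epsilon/2$, or $W_n>n^2y$.

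Truncation with (7) and (8) gives
$$\mathbb P(|\bar X_n-\mu|>\epsilon/2)\le n\mathbb P(|\xi_1|>n\epsilon/4)+2\min\{1,(8ev/(n\epsilon^2))^2\},$$
$$\mathbb P(W_n>n^2y)\le n\mathbb P(\xi_1^2>n^2y/2)+\min\{1,(ev/(ny))^2\}.$$
For $c>0$ we have $\sum_{1\le n<c}n\le c^2$ and $\sum_{n\ge1}\min\{1,(c/n)^2\}\le2c$. So the two lines sum over $n$ to at most $Cv/\epsilon^2$ and $Cv/y$. This proves the first claim.

For $M\ge2$, the sum of the second line over $n>Mx$ is at most
$$\frac2y\,\mathbb E\big[\xi_1^2;\ \xi_1^2>M^2x\epsilon^2/16\big]+\frac{(ev/y)^2}{Mx-1}=o(x)+O(x/M).$$
This proves the second claim. ∎

**Lemma B.2 (Underestimation of the best arm).** *Let $\tau=\mu_1-\epsilon$ with $\epsilon>0$, and let $\tau\le\tau'\le\mu_1$. Let $\beta>\sigma_*(\tau')$ and $\alpha\in(0,1]$ satisfy $\alpha\beta^2<\sigma^2$. Then*
$$a(\tau)\le CT^{1-\alpha}\big(1+v_1/\epsilon^2+\Gamma_T\big).$$
*The constant depends only on $\sigma,\alpha,\beta,n_0$ and the constant $C_0$ of Lemma C.2 at $(\tau',\beta)$.*

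*Proof.* Only histories in which arm 1 is ready contribute. We split them according to $z_n$.

*Case 1: $z_n\le0$.* Here $Q_n\ge1/2$, so (2) gives $1/Q_n-1\le e^{-Z_n^2/2\sigma^2}$. By Lemma B.1,
$$\sum_n\mathbb Ee^{-Z_n^2/2\sigma^2}=\int_0^\infty e^{-t}\sum_n\mathbb P(Z_n^2<2\sigma^2t)\,dt\le C(1+\sigma^2)(1+v_1/\epsilon^2),$$
with $C$ absolute.

*Case 2: $0<z_n\le4n$.* If $z_n>1$, then $Z_n^2>n/2$. Hence $z_n\le1+8Z_n^2$ throughout this case. By (2),
$$\min\{T,1/Q_n\}\le T^{1-\alpha}Q_n^{-\alpha}\le CT^{1-\alpha}V_n,\qquad V_n=(1+Z_n)^3e^{\alpha Z_n^2/2\sigma^2}\,\mathbb I(Z_n>0).$$
Choose $p>1$ with $p\alpha\beta^2<\sigma^2$. Since $Z_n(\tau)\le Z_n(\tau')$, Lemma C.2 gives $\sup_n\mathbb EV_n^p\le C$. Fix an integer $j\ge2p/(p-1)$. By Hölder's inequality,
$$\mathbb EV_n\le C\,\mathbb P(Z_n>0)+C\,\mathbb P(Z_n>\sqrt j)^{(p-1)/p}.\tag{9}$$
The first term sums to at most $C(1+v_1/\epsilon^2)$, because $\{Z_n>0\}\subseteq E_n(1)$.

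For the second term, let $n\ge2j$. Put $\xi_i=\mu_1-X_i$, $u=n\epsilon^2/v_1$, $M=n\epsilon/(2j)$ and $I=\{i\le n:\xi_i>M\}$. If $|I|<j$ and $\sum_{i\notin I}\xi_i<n\epsilon/2$, then
$$\sum_{i\le n}U_i=\sum_{i\in I}U_i+\sum_{i\notin I}\xi_i-(n-|I|)\epsilon\le\sum_{i\in I}U_i\le\sqrt j\,\Big(\sum_{i\le n}U_i^2\Big)^{1/2}.$$
By Chebyshev's inequality and a union bound, $\mathbb P(|I|\ge j)\le(nv_1/M^2)^j$. Together with (7), this gives
$$\mathbb P(Z_n>\sqrt j)\le(4j^2/u)^j+(4ej/u)^j.$$
So the second term in (9) is at most $C\min\{1,u^{-2}\}$ for $n\ge2j$. It also sums to at most $C(1+v_1/\epsilon^2)$.

*Case 3: $4n<z_n<\infty$.* We first bound the mass of short intervals. By Lemma C.1, inequality (12) holds at $(\tau,\beta)$. For $w>0$, take $\theta=1/(\beta^2w)$ there. At $U=w(1+d)$ the exponent equals $(1-d^2)/(2\beta^2)$. Markov's inequality therefore gives
$$\mathbb P(|U_1-w|\le rw)\le e^{-(1-r^2)/2\beta^2}\qquad(0\le r\le1).\tag{10}$$

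Let $n\ge n_0$, $y\ge4n$ and $r=4\sqrt n/y$, so that $r^2\le1/n$. Suppose $y<z_n<\infty$. For all $i\le n$,
$$|X_i-\bar X_n|\le\sqrt n\,s_n<r(\tau-\bar X_n)/4.$$
Hence $U_1>(\tau-\bar X_n)/2>0$ and $|U_i-U_1|<rU_1$.

Since $s_n>0$, some $X_i$ differs from $X_1$. By exchangeability we may take $i=2$, at the cost of a factor $n$. Then $0<D<r(\mu_1-X_1)_+$. Conditioning on the first $n_0$ rewards and applying (10) to the others, with $w=U_1$, gives
$$\mathbb P(y<z_n<\infty)\le n\,e^{-(n-n_0-1)/2\beta^2}\,\mathbb P\Big(D>0,\ \frac{(\mu_1-X_1)_+}D>\frac y{4\sqrt n}\Big).$$
Integrating in $y$,
$$\mathbb E\big[\min\{T,z_n\};\ 4n<z_n<\infty\big]\le n\,e^{-(n-n_0-1)/2\beta^2}\big(4n+4\sqrt n\,\Gamma_T\big).\tag{11}$$

By (2), $1/Q_n\le L_nz_n$ with $L_n=8(1+\sqrt n/\sigma)e^{n/2\sigma^2}$. Both factors are at least 1, so
$$\min\{T,1/Q_n\}\le\min\{T,L_n\}\min\{T,z_n\}\le T^{1-\alpha}L_n^\alpha\min\{T,z_n\}.$$
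Since $\alpha/\sigma^2<1/\beta^2$, multiplying (11) by $L_n^\alpha$ gives a convergent series. This case contributes at most $CT^{1-\alpha}(1+\Gamma_T)$. ∎

**Lemma B.3 (Trapping the best arm).** *For each $\tau<\mu_2$ there is $c(\tau)>0$ such that, for all $n$ and $t$,*
$$\mathbb P(N_1(t)\le n)\ge c(\tau)\,\mathbb E\big(1-Q_{1,n}(\tau)\big)^t.$$

*Proof.* Condition on the rewards. Call a round *critical* if arm 1 has $n$ rewards and all arms $k\ge3$ have indices at most $\tau$. This can be decided before the indices of arms 1 and 2 are drawn.

Reserve $t$ independent copies of $Y_{1,n}$ for the rounds in which arm 1 has $n$ rewards. For each $j$, reserve one copy of $Y_{2,j}$ for the first critical round in which arm 2 has $j$ rewards. Draw all other indices afresh. This construction has the law of Algorithm 1.

With probability $(1-Q_{1,n}(\tau))^t\prod_jQ_{2,j}(\tau)$, all reserved indices of arm 1 are at most $\tau$ and all those of arm 2 exceed $\tau$. On this event, arm 2 is pulled whenever one of its reserved indices is used, so every critical round uses a new one. Thus arm 1 is never pulled while it has $n$ rewards, up to round $t$.

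By independence of the arms, we may take $c(\tau)=\mathbb E\prod_jQ_{2,j}(\tau)$. Every factor is positive by (2), and $\sum_j(1-Q_{2,j}(\tau))<\infty$ almost surely by (5). Hence $c(\tau)>0$. ∎

## Appendix C. Technical Lemmas

*Proof of Lemma 4.1.* The vectors $(1,\dots,1)$ and $(X_i-\bar X_n)_{i\le n}$ are orthogonal. Hence
$$\sum\omega_i=n+\sigma\sqrt n\,G_1,\qquad\sum\omega_i(X_i-\bar X_n)=\sigma\sqrt n\,s_nG_2,$$
with $G_1,G_2$ independent. This gives the representation, which is symmetric about $\bar X_n$.

The law of such a ratio is classical (Marsaglia, 1965), and we derive the form that we need. Let $\phi$, $\Phi$ and $\bar\Phi$ be the standard Gaussian density, distribution function and tail. For $z>0$ and $a\ge0$, put
$$F(a)=\mathbb P\Big(\frac{G_2}{a+G_1}>z\Big)=\mathbb E\,\bar\Phi(z|a+G_1|),\qquad h=\frac{az}{\sqrt{1+z^2}}.$$
Completing the square,
$$F'(a)=-z\int\operatorname{sgn}(w)\phi(zw)\phi(w-a)\,dw=-\frac z{\sqrt{1+z^2}}\,\phi(h)\{2\Phi(h/z)-1\}.$$
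Since $F(\infty)=0$, we obtain
$$F(a)=\int_h^\infty\phi(u)\{2\Phi(u/z)-1\}\,du.$$
Thus $F(a)\le\bar\Phi(h)\le\frac12e^{-h^2/2}$. Also $F(a)\le F(0)=\pi^{-1}\arctan(1/z)\le1/(\pi z)$.

The ratio $F(a)/\bar\Phi(h)$ is a Gaussian average of an increasing function over $u>h$. It is therefore at least its value at $h=0$, which is
$$\frac2\pi\arctan(1/z)\ge\frac2{\pi(1+z)}.$$
Finally, $\bar\Phi(h)\ge\phi(h)/(1+h)$ and $2/(\pi\sqrt{2\pi})>1/4$. Taking $a=\sqrt n/\sigma$ and $z=z_n$ gives (2). ∎

From now on $X\sim\nu_1$, $U=\tau-X$ and $g_\beta(y)=\exp(y-\beta^2y^2/2)$.

**Lemma C.1.** *For $\beta>0$ and $\tau\le\mu_1$, we have $\beta\ge\sigma_*(\tau)$ if and only if*
$$\mathbb E\,g_\beta(\theta U)\le1\quad\text{for all }\theta\ge0.\tag{12}$$
*Moreover, $\sigma_*$ is right-continuous at every $\tau<\mu_1$ with $\nu_1(\{\tau\})=0$.*

*Proof.* By the Gibbs variational principle,
$$\log\mathbb Eg_\beta(\theta U)=\max_q\big\{\theta\,\mathbb E_qU-\tfrac12\beta^2\theta^2\,\mathbb E_qU^2-\mathrm{KL}(q\|\nu_1)\big\}.$$
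The maximizer has a bounded density with respect to $\nu_1$, so we may restrict to $q$ with finite variance. If $m_q\ge\tau$, the bracket is nonpositive. Otherwise its maximum over $\theta\ge0$ is $J(q,\tau)/(2\beta^2)-\mathrm{KL}(q\|\nu_1)$. This proves the equivalence.

The function $g_\beta''$ is bounded, uniformly for $\beta$ in compact subsets of $(0,\infty)$. Hence
$$\mathbb Eg_\beta(\theta U)\le1-\theta(\mu_1-\tau)+C\theta^2\,\mathbb EU^2.\tag{13}$$

Now let $\tau<\mu_1$ have no mass, and let $\beta>\sigma_*(\tau)$. Inequality (12) holds for a smaller $\beta$, so it is strict at $(\tau,\beta)$ for every $\theta>0$. We check that it persists at levels $\tau'$ near $\tau$:

- For small $\theta$, it holds by (13).
- For large $\theta$, it holds because $\mathbb Eg_\beta(\theta(\tau'-X))\to0$ as $\theta\to\infty$ and $\tau'\to\tau$, by bounded convergence.
- On the remaining compact range of $\theta$, it holds by continuity.

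Thus $\sigma_*(\tau')\le\beta$ for $\tau'$ near $\tau$. Since $\sigma_*$ is nondecreasing, it is right-continuous at $\tau$. ∎

**Lemma C.2.** *If $\tau\le\mu_1$ and $\beta>\sigma_*(\tau)$, then*
$$\mathbb P(Z_n(\tau)>x)\le C_0e^{-x^2/2\beta^2}\qquad(n\ge1,\ x\ge0).$$
*The constant depends only on $\beta$ and the law of $U$ up to scale. If $\nu_1$ has a bounded density $f$, it depends only on $\beta$, $\sigma_*(\tau)$ and $\|f\|_\infty^2\mathbb EU^2$.*

*Proof.* Terms with $U_i=0$ do not affect $Z_n$, and the law of $U$ given $U\ne0$ satisfies (12) whenever the law of $U$ does. By conditioning on which terms vanish, we may assume $U\ne0$ almost surely. We may also assume $x\le\sqrt n$.

Put $A=\sum U_i$, $B^2=\sum U_i^2$, $\beta_0=(\sigma_*(\tau)+\beta)/2$ and $\gamma=\sqrt{\beta/\beta_0}>1$. Choose $\delta>0$ with $e\,\mathbb Ee^{-U^2/\delta^2}\le e^{-1/2\beta^2}$. Markov's inequality gives
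$$\mathbb P(B<\delta\sqrt n)\le e^{-n/2\beta^2}\le e^{-x^2/2\beta^2}.$$
For a bounded density, $\mathbb Ee^{-U^2/\delta^2}\le\sqrt\pi\,\delta\|f\|_\infty$, so $\delta$ can be a fixed multiple of $1/\|f\|_\infty$.

Let $b_j=\gamma^j\delta\sqrt n$ and $\theta=x/(\beta_0^2\gamma^2b_j)$. On the event $\{A>xB,\ b_j\le B<b_{j+1}\}$,
$$\theta A-\tfrac12\beta_0^2\theta^2B^2\ge x^2/(2\beta_0\beta).$$
By (12) at $\beta_0$, this event has probability at most $e^{-x^2/(2\beta_0\beta)}$.

Finally, with $L=\lceil x^2/(4\beta^2\log\gamma)\rceil$, Markov's inequality gives $\mathbb P(B\ge b_L)\le\delta^{-2}\mathbb EU^2\,e^{-x^2/2\beta^2}$. Altogether,
$$\mathbb P(Z_n>x)\le(1+\delta^{-2}\mathbb EU^2)e^{-x^2/2\beta^2}+Le^{-x^2/(2\beta_0\beta)}.$$
The claim follows because $\beta_0<\beta$. ∎

*Proof of Proposition 5.3.* First take $\tau=\mu_1$. As $\theta\to0$,
$$\mathbb Eg_\beta(\theta U)=1+\tfrac12(1-\beta^2)v_1\theta^2+o(\theta^2).$$
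So (12) fails for $\beta<1$, and $\sigma_*(\mu_1)\ge1$.

For the upper bound, let $q$ have density $\ell$ with respect to $\nu_1$. Put $w=\mathbb E_qU^2$, $m=\mathbb E|U|$ and $H^2=\mathbb E(\sqrt\ell-1)^2\le\mathrm{KL}(q\|\nu_1)$. By Cauchy–Schwarz,
$$\mathbb E_qU=\mathbb E\big[(\sqrt\ell-1)(\sqrt\ell+1)U\big]\le H(\sqrt w+\sqrt{v_1}),$$
$$m=\mathbb E\big[(1-\sqrt\ell)|U|\big]+\mathbb E\big[\sqrt\ell\,|U|\big]\le H\sqrt{v_1}+\sqrt w.$$
If $H\ge1/(2\rho_1)$, then $\sqrt J\le1\le2\rho_1H$. Otherwise the second line gives $\sqrt w\ge m/2$, and the first gives
$$\sqrt J=\mathbb E_qU/\sqrt w\le(1+2\rho_1)H.$$
In both cases $J\le(1+2\rho_1)^2\mathrm{KL}(q\|\nu_1)$, which is the stated bound.

For sharpness, take $\nu_1=\mathrm{Bernoulli}(p)$ and let $q$ be the point mass at 0. As $p\to0$, we have $\rho_1^2\sim1/(4p)$ and $\sigma_*(\mu_1)^2\ge(1+o(1))/(2p)$.

Now let $\nu_1$ be symmetric, and let $\tau=\mu_1-\epsilon$ with $\epsilon\ge0$. Averaging over the sign of $X-\mu_1$ gives
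$$\mathbb Eg_1(\theta U)=\mathbb E\,\Psi\big(1+\theta\epsilon,\ \theta|X-\mu_1|\big),\qquad\Psi(a,z)=\frac{\sqrt e}2\big(e^{-(a-z)^2/2}+e^{-(a+z)^2/2}\big).$$
Since $\Psi(1,z)=e^{-z^2/2}\cosh z\le1$, we get $\sigma_*(\mu_1)=1$.

Let $\epsilon>0$. By (13), there is $\theta_0>0$ such that $\mathbb Eg_\beta(\theta U)\le1$ for all $\theta\le\theta_0$ and $\beta\in[1/2,1]$. For $a,z\ge1$ we have $\Psi(a,z)\le\frac{\sqrt e}2(1+e^{-2})<0.94$. For $z\in[0,1]$, the function $\Psi(\cdot,z)$ is strictly decreasing on $[1,\infty)$. By compactness of $[0,1]$, it follows that
$$\sup_{\theta\ge\theta_0}\mathbb Eg_1(\theta U)<1.$$
As $\beta\to1$, $g_\beta\to g_1$ uniformly. So (12) holds for some $\beta<1$, and $\sigma_*(\tau)<1$. ∎
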